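# THE NOISE THAT BV REGULARIZATION LEAVES ALONG OBLIQUE EDGES

Claude

*Autonomous unpublished manuscript*

**Key Words:** Bounded Variation Functions, Image Denoising, Isotonic Regression.

**AMS Subject Classification:** 49M25, 62G08, 94A08.

## Abstract

We study the denoising of a piecewise constant planar image by the total variation associated with the $l_1$ norm. The edges are piecewise analytic without cusps, and the $n\times n$ pixel values carry independent, identically distributed, centered sub-Gaussian noise of variance $\sigma^2>0$. We prove that $n$ times the mean square error converges almost surely to an integral over the edges. The limit is the same throughout an explicit range of regularization parameters, and no other choice of the parameter lowers it. The integrand is the error of an isotonic regression on $\mathbb Z^2$. It vanishes exactly for horizontal and vertical edges, and it behaves like $\sigma^2\theta\log(1/\theta)$ at a small inclination $\theta$. The same function gives the limit for the usual larger pixel neighbourhoods.

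## 1 A problem of image enhancement

Let $u^*$ be an image on $\Omega=(0,1)^2$. We divide $\Omega$ into square pixels indexed by $G=\{1,\dots,n\}^2$, call $f(x)$ the value of $u^*$ at the centre of pixel $x$, and observe

$$z=f+\eta .$$

Throughout, the $\eta_x$, $x\in\mathbb Z^2$, are independent, identically distributed and centered, with variance $\sigma^2>0$ and $\mathbb E\exp(c\eta_x^2)<\infty$ for some $c>0$. Uniform and Gaussian noise are included. The enhanced image $\bar u_\beta$ is the solution of

$$(\mathrm P_n)\qquad \min_u\ \frac1{2n^2}\|u-z\|^2+\frac\beta n\,TV(u),\qquad TV(u)=\sum_{v\in S}\omega_v\sum_{x,\,x+v\in G}|u(x+v)-u(x)|,$$

where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the unnormalized Euclidean norm and product.

For $S=\{e_1,e_2\}$ and $\omega_v=1$ this is problem (26) of Casas, Kunisch and Pola [3]. They show that the $l_1$ norm is the only $l_p$ norm whose total variation can always be approximated on rectangular pixels. The underlying fact is that a monotone staircase has the same $l_1$ length as the segment joining its ends. This fact has a second consequence: the penalty cannot distinguish the true staircase from another one suggested by the noise. The test image of [3] contains a triangle, so it is natural to ask what is left of the noise along its hypotenuse, and whether a better choice of $\beta$ would remove it.

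Hütter and Rigollet [9] bound the mean square error for piecewise constant images by $n^{-1}$, up to logarithms. For images made of axis-parallel rectangles, Chatterjee and Goswami [4] obtain $n^{-3/2}$, up to logarithms, for the constrained form of $(\mathrm P_n)$. They also point to a diagonal edge as a case where this gain is lost. Zhang [13] proves the rate $n^{-3/2}$ for the penalized form, together with pixelwise bounds, again for rectangles and up to logarithms. The connection with monotone sequences is familiar in one dimension; see Guntuboyina et al. [7]. For isotonic regression on grids, the role of diagonal sets of pixels appears in Han et al. [8].

These planar results concern orders of magnitude. Here we find the limit of the rescaled error and the limiting profile of the solution across an edge. We know of no earlier result that identifies either.

We call $u^*$ **blocky** if the following hold.

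- Its edge set $\Sigma$, together with $\partial\Omega$, is a finite union of simple, compact, regular, real analytic arcs.
- These arcs meet only at endpoints, and they leave a common endpoint in distinct directions.
- $u^*$ is constant on each component of $\Omega\setminus\Sigma$ and has different values on the two sides of each arc of $\Sigma$. On the arc itself, endpoints excepted, it takes the value of one fixed side.

To see the influence of the norm, we allow any weights $\omega_v>0$ and any **stencil** $S$. By this we mean a finite set of pairwise nonparallel vectors of $\mathbb Z^2$, containing $e_1$ and $e_2$, such that angularly consecutive vectors of $S\cup(-S)$ form a basis of $\mathbb Z^2$. The 4-, 8- and 16-neighbour systems, as in Boykov and Kolmogorov [2], are examples.

## 2 A problem of isotonic regression

A function on $\mathbb Z^2$ is called nondecreasing if it is so in each coordinate. For $\alpha\in(0,\infty)^2$, $\Delta>0$ and $t\in\mathbb R$, put

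$$H_t(x)=\Delta\,\mathbf 1_{\{\alpha\cdot x>t\}},\qquad Z=H_t+\eta .$$

Problem (I) consists in finding a nondecreasing $U:\mathbb Z^2\to\mathbb R$ such that

$$\sum_x(1+|x|)^{-3/2}\,(U(x)-H_t(x))^2<\infty \tag{1}$$

and

$$\langle U-Z,V-U\rangle\ge0 \tag{2}$$

for every nondecreasing $V$ that differs from $U$ at finitely many points. Condition (2) says that no such $V$ fits $Z$ better in the sense of least squares.

**Theorem 2.1** *Given $\alpha$ and $\Delta$, for almost every $t$ problem (I) has almost surely exactly one solution $U_t$. It satisfies $0\le U_t\le\Delta$.*

We define

$$\rho(\alpha,\Delta)=\int_{\mathbb R}\mathbb E\,(U_t(0)-H_t(0))^2\,dt .$$

This function is symmetric and positively homogeneous of degree one in $\alpha$.

At a point of $\Sigma$, let $\nu$ be the unit normal pointing to the brighter side and $\Delta$ the size of the jump. Suppose that the tangent is not parallel to a vector of $S$. Let $v',v''$ be the first and the last, in angular order, of the vectors $v\in S\cup(-S)$ with $\nu\cdot v>0$, and set

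$$\alpha(\nu)=(\nu\cdot v',\,\nu\cdot v'').$$

Since $v''$ and $-v'$ are consecutive, $(v',v'')$ is a basis of $\mathbb Z^2$. For the stencil of [3], $\alpha(\nu)=(|\nu_1|,|\nu_2|)$ up to order. Finally, put

$$\mathcal R=\int_\Sigma\rho(\alpha(\nu),\Delta)\,d\mathcal H^1,\qquad \mathcal E_n(\beta)=\frac1n\|\bar u_\beta-f\|^2,$$

where the integrand is taken to be zero if the tangent is parallel to a vector of $S$. The mean square error is $\mathcal E_n(\beta)/n$.

**Theorem 2.2** *Let $u^*$ be blocky. There is $C_0$, depending only on the noise law and the weights, with the following property. Let $\epsilon_n\to0$ be such that*

$$I_n=\big[\,C_0(\log n)^{3/4}/n,\ \ \epsilon_n(n\log n)^{-1/2}\,\big]$$

*is nonempty for large $n$. Then $\mathcal R<\infty$ and, almost surely and in $L^1(\mathbb P)$,*

*1) $\sup_{\beta\in I_n}|\mathcal E_n(\beta)-\mathcal R|\to0$;*

*2) $\inf_{\beta\ge0}\mathcal E_n(\beta)\to\mathcal R$;*

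*3) $\sup_{\beta,\beta'\in I_n}n^{-1}\|\bar u_\beta-\bar u_{\beta'}\|^2\to0$.*

Part 2) covers every rule for choosing $\beta$, even one that knows $u^*$. Notice also that $\mathcal R$ does not depend on the weights.

**Theorem 2.3** *There are $c,C>0$, depending only on $\Delta$ and the noise law, such that for $0<\alpha_1\le\alpha_2$ and $\kappa=\alpha_2/\alpha_1$,*

$$\rho(\alpha,\Delta)\ge c\,\alpha_1,\qquad \big|\rho(\alpha,\Delta)-\sigma^2\alpha_1\log\kappa\big|\le C\alpha_1(\log2\kappa)^{3/4}.$$

*In particular, for a blocky image $\mathcal R=0$ if and only if all its edges are segments parallel to vectors of $S$.*

Section 3 shows that the penalty absorbs the noise outside thin strips along the oblique edges. Section 4 identifies the solution inside these strips and proves Theorem 2.1. Theorems 2.2 and 2.3 are proved in Sections 5 and 6.

## 3 The discrete total variation

We write $\lambda=n\beta$, $\bar u=\bar u_\beta$, $w=\bar u-f$ and $D_vu(x)=u(x+v)-u(x)$. A *bond* is a pair $(x,v)$ with $v\in S$ and $x,x+v\in G$. It is a *jump bond* if $D_vf(x)\ne0$. A *flux* is a function $p_v(x)$ on the bonds, extended by zero, and $D^*$ is the adjoint of $D=(D_v)$. The optimality condition of $(\mathrm P_n)$ gives a flux $p$ with

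$$\bar u-z+D^*p=0,\qquad |p_v|\le\lambda\omega_v,\qquad p_vD_v\bar u=\lambda\omega_v|D_v\bar u|. \tag{3}$$

Distances from pixels to curves are measured in pixel units. We write $\xi(A)=\sum_{x\in A}\xi_x$.

We shall use the following *law of large numbers*. Consider $O(n)$ variables whose dependency graph has bounded degree and whose fourth moments are $O(\log^Cn)$. Their centered sum has fourth moment $O(n^2\log^Cn)$, so by the Borel–Cantelli lemma it is almost surely $o(n)$. Only countably many applications will be needed.

**Lemma 3.1** *Let $Q$ be a square of $k\times k$ pixels, $k\ge2$. Let $\xi$ be $\eta$ times the indicator of a deterministic set, and let $\bar\xi$ be its mean on $Q$. There are a flux $\psi$ on the horizontal and vertical bonds inside $Q$ and a variable $\Lambda_Q$, depending only on the noise in $Q$, such that*

$$D^*\psi=(\xi-\bar\xi)\mathbf 1_Q,\qquad |\psi|\le\Lambda_Q,\qquad k|\bar\xi|\le\Lambda_Q,$$

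$$\mathbb P\big(\Lambda_Q>C((\log k)^{3/4}+s)\big)\le2e^{-s^2}\quad(s\ge0).$$

*Proof:* Let $\partial A$ be the nearest neighbour edge boundary of $A$ in $\mathbb Z^2$, and $\partial_QA$ its part inside $Q$. Put

$$Y=\max_{\emptyset\ne A\subset Q}|\xi(A)|/|\partial A|.$$

For a standard Gaussian vector $\gamma$ in place of $\xi$, the mean of $Y$ is at most $C(\log k)^{3/4}$. This estimate goes back to Leighton and Shor [10] and Talagrand. It is given for connected sets in Ding and Wirth [6, Proposition 2.2 and (11)], and the general case follows by splitting into components.

Talagrand's comparison inequality [12, §8.6] states that, for a finite family of vectors $a$, with probability at least $1-2e^{-s^2}$,

$$\max_a|\langle\xi,a\rangle|\le C\big(\mathbb E\max_a|\langle\gamma,a\rangle|+s\max_a\|a\|\big).$$

Since $|A|^{1/2}\le|\partial A|/4$, the variable $\Lambda_Q=18Y$ has the stated tail.

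Taking $A=Q$ gives $k|\bar\xi|\le4Y$, hence $|\bar\xi||A|\le Y|\partial A|$ for all $A\subset Q$. If $|A|\le k^2/2$, then $|\partial A|\le9|\partial_QA|$. Indeed, if $A$ contains a full row or column, then $|\partial_QA|\ge k/2$. Otherwise every row or column meeting $A$ contains a bond of $\partial_QA$. Thus

$$|(\xi-\bar\xi)(A)|\le\Lambda_Q|\partial_QA|,$$

and by taking complements this holds for all $A\subset Q$. The max-flow min-cut theorem gives $\psi$. $\square$

The next lemma uses interpolation of signs, a device known in one dimension; compare Dalalyan et al. [5].

**Lemma 3.2** *If $u^*$ is blocky, there is a flux $\zeta$ with $|\zeta_v|\le1$, $\zeta_vD_vf=|D_vf|$ and $\|D_v\zeta_v\|^2\le C\log n$ for every $v\in S$.*

*Proof:* On each lattice line of direction $v$, prescribe $\zeta_v=\operatorname{sign}D_vf$ on the jump bonds and $\zeta_v=0$ where the line leaves $G$, and interpolate linearly. A maximal run of $l$ pixels on which $f$ is constant contributes at most $4/l$ to $\|D_v\zeta_v\|^2$.

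Subdivide the arcs of $\Sigma\cup\partial\Omega$ so that each is either a segment parallel to $v$ or meets every line of direction $v$ at most once. Let $P$ be the finite set of endpoints. Since there are no cusps, points $y,y'$ on different arcs satisfy $|y-y'|\ge c\operatorname{dist}(y,P)$. A lattice line at distance $d$ from $P$ therefore has a bounded number of runs, each of length at least $c(1+d)$. Summing over the lines gives $C\log n$. $\square$

An **oblique arc** is a compact subarc $\Gamma$ of the interior of an arc of $\Sigma$ whose tangent is nowhere parallel to a vector of $S$. Let $J_n$ be the set of rows that meet $\Gamma$. For $j\in J_n$, let $x_j$ be the darker of the two pixels of row $j$ between which $f$ jumps at $\Gamma$. We put

$$N_T(\Gamma)=\{x_j+ke_1:\ j\in J_n,\ |k|\le T\},$$

and take unions if $\Gamma$ is a finite union of disjoint oblique arcs.

**Proposition 3.3** *Let $u^*$ be blocky and let $C_0$ be large enough. For every $\epsilon>0$ there are such a union $\Gamma$ and an integer $T$ for which $N=N_T(\Gamma)$ has the following property. Almost surely, for all large $n$, all $\beta\in I_n$ and all $g:G\to\mathbb R$,*

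$$\langle\eta\mathbf 1_{G\setminus N},g\rangle\le\lambda\big(TV(f+g)-TV(f)\big)+\epsilon\sqrt n\,\|g\|. \tag{4}$$

*The same is true for any larger $\Gamma$ and $T$.*

*Proof:* Put $\xi=\eta\mathbf 1_{G\setminus N}$ and $\Sigma'=\Sigma\cup\partial\Omega$. We use three parameters $k_0,K,\delta$.

*Squares.* Take the maximal dyadic squares of pixels $Q\subset G$ whose distance to $\Sigma'$ is at least ten times their side, and keep those of side at least $k_0$. As in any Whitney decomposition, there are at most $Cn/k$ of side $k$, their triples have bounded overlap, and the uncovered pixels lie within $Ck_0$ of $\Sigma'$.

To each $Q$ we attach the flux and the number $\Lambda=\Lambda_Q$ of Lemma 3.1. We also attach a cutoff $\chi$, with values in $[0,1]$, equal to one on $Q$, vanishing outside $2Q$, and satisfying $\|D_{e_i}\chi\|\le C$.

*Chains.* Consider a segment of $\Sigma'$ parallel to some $v\in S$. Except for $O(1)$ pixels near its ends, the pixels within $Ck_0$ of it can be divided into chains $\{x,x+v,\dots,x+(K-1)v\}$ whose triples lie in $G$ and carry a constant value of $f$.

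Let $\xi'$ be the restriction of $\xi$ to the pixels not covered by squares. On a chain, let $\Lambda$ be twice the largest absolute partial sum of $\xi'$. Doob's inequality gives $\mathbb E\Lambda^2\le CK$. Summation along the chain gives a flux bounded by $\Lambda$ whose image under $D^*$ is $\xi'$ minus its mean on the chain. We attach a cutoff $\chi$, equal to one on the chain and supported in its triple, with $\|D_v\chi\|^2\le C/K$.

*Remaining pixels.* The other arcs have only finitely many tangents parallel to a vector of $S$. Choose $\Gamma$ covering them up to length $\delta$. Then choose $T$ so that $N$ contains all but $O(1)$ of the pixels within $Ck_0$ of $\Gamma$. At most $Ck_0\delta n+O(1)$ pixels lie outside $N$, the squares and the chains.

Put

$$X=\sum_{\rm squares}\Lambda^2+\sum_{\rm chains}\Lambda^2/K+\sum_{\rm remaining}\eta_x^2 .$$

Since $\sum k^{-1}(\log k)^{3/2}\le Ck_0^{-1/2}$, the sum being over dyadic $k\ge k_0$, the law of large numbers gives

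$$X\le Cn\,(k_0^{-1/2}+k_0/K+k_0\delta)+o(n).$$

Let $\psi$ be the sum of all the fluxes, and let $b_v=\sum\Lambda\chi$, summed over the squares and chains that use the direction $v$. Then $|\psi_v|\le b_v$, and $b_v=0$ on jump bonds. For large $n$, outside an event of probability $n^{-4}$, all squares have $\Lambda\le C(\log n)^{3/4}$ and all chains have $\Lambda\le CK\sqrt{\log n}$. Hence $b_v\le\lambda\omega_v$ on $I_n$, for a constant $C_0$ independent of $k_0,K,\delta$.

The flux

$$q_v=(\lambda\omega_v-b_v)\zeta_v+\psi_v$$

then satisfies $|q_v|\le\lambda\omega_v$ and $q_vD_vf=\lambda\omega_v|D_vf|$. Consequently

$$\langle D^*q,g\rangle\le\lambda\big(TV(f+g)-TV(f)\big).$$

Moreover,

$$\|\xi-D^*q\|\le\|\xi-D^*\psi\|+\sum_v\big(\|D_vb_v\|+\lambda\omega_v\|D_v\zeta_v\|\big)\le C\sqrt X+C\epsilon_n\sqrt n . \tag{5}$$

Choosing $k_0$ large, then $K$ large and $\delta$ small, proves (4). $\square$

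Call $g$ **neutral** if $TV(f+g)=TV(f)$. Compare $\bar u$ with $f+g$ in the strongly convex functional $\frac12\|u-z\|^2+\lambda TV(u)$, and apply (4) to $w$. For neutral $g$ and $\beta\in I_n$ this gives

$$\|w-g\|^2+\|w\|^2\le\|g\|^2-2\langle\eta,g\rangle+2\langle\eta\mathbf 1_N,w\rangle+2\epsilon\sqrt n\,\|w\|. \tag{6}$$

The choice $g=0$ shows that

$$\sup_{\beta\in I_n}\mathcal E_n(\beta)\ \text{ is bounded in } n, \text{ almost surely and in } L^2(\mathbb P). \tag{7}$$

Indeed, off the exceptional event, (5) gives $\|w\|\le\|\eta\mathbf 1_N\|+C\sqrt X+C\sqrt n$. On that event, of probability at most $n^{-4}$, we use $\|w\|\le\|z\|+\|f\|$ and the Cauchy–Schwarz inequality.

## 4 Existence and uniqueness for Problem (I)

Uniqueness is deterministic. Its proof combines a comparison of level sets with Widman's hole-filling iteration. An *upper set* is a set with nondecreasing indicator.

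**Lemma 4.1** *If $|Z(x)|\le C\log(2+|x|)$, then (I) has at most one solution, and this solution takes values in $[0,\Delta]$.*

*Proof:* If $U(x)>\Delta$ or $U(x)<0$ at some point, then $|U-H_t|$ is bounded away from zero on a quadrant, contrary to (1).

Let $U,U'$ be solutions with $U'(x_0)<s'<s<U(x_0)$. Then $0<s'<s<\Delta$. Consider the upper sets $A=\{U>s\}$ and $B=\{U'>s'\}$, and the nonempty set $E=A\setminus B$.

Let $x\in E$ and $d=|\alpha\cdot x-t|$. If $H_t(x)=0$, then $U-H_t>s$ on a square of at least $cd^2$ points with lower left corner $x$. If $H_t(x)=\Delta$, then $H_t-U'\ge\Delta-s'$ on such a square with upper right corner $x$. These squares lie within $C(1+|x|)$ of the origin, so (1) gives

$$|\alpha\cdot x|\le C(1+|x|)^{3/4}\qquad(x\in E). \tag{8}$$

Let $a=\min(\alpha_1,\alpha_2)$ and

$$F=\{x\in E:a(|x|-r)\le-\alpha\cdot x\},\qquad F'=\{x\in E:a(|x|-r)\le\alpha\cdot x\}.$$

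By (8), for large $r$ both sets contain $E\cap\{|x|\le r-l\}$ and are contained in $\{|x|\le r+l\}$, where $l=Cr^{3/4}$. The functions $\alpha\cdot x\pm a|x|$ are nondecreasing, so $A\setminus F$ and $B\cup F'$ are upper sets.

It follows that $U-\tau\mathbf 1_F$ is nondecreasing for small $\tau>0$. Indeed, if $x\notin F$ and $x+e_i\in F$, then $x\notin A$, whence $U(x)<U(x+e_i)$. In the same way $U'+\tau\mathbf 1_{F'}$ is nondecreasing. From (2) we obtain

$$\sum_F(Z-s)\ge0,\qquad \sum_{F'}(Z-s')\le0 .$$

Subtracting, and writing $m(r)=|E\cap\{|x|\le r\}|$, we find

$$(s-s')\,m(r-l)\le C\log r\,\big(m(r+l)-m(r-l)\big).$$

We can iterate this at least $cr^{1/4}$ times between $r$ and $2r$. The result is $m(2r)\ge\exp(cr^{1/4}/\log r)$, which contradicts $m(2r)\le Cr^2$. $\square$

The growth assumption holds almost surely. Conditions (1) and (2) are Borel and translation invariant. Hence the solution, where it exists, is a measurable function of $(H_t,\eta)$ that commutes with translations.

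We now look at $\bar u$ from a randomly chosen point of an edge, as in the local weak convergence method of Aldous and Steele [1]. Fix an oblique arc $\Gamma$. Subtracting a constant, we may assume that the adjacent grey values are $0$ and $\Delta$. Changing signs in $S$, which does not change $TV$, we may assume that $\nu\cdot v>0$ on $\Gamma$ for all $v\in S$.

Every $v\in S$ is then a combination of $v',v''$ with nonnegative integer coefficients. So $D_vU\ge0$ for all $v\in S$ if and only if $U$ is nondecreasing in the basis $(v',v'')$. In this basis,

$$H_{s,t}(x)=\Delta\mathbf 1_{\{\nu(s)\cdot x>t\}},\qquad s\in\Gamma,$$

is the function $H_t$ with $\alpha=\alpha(\nu(s))$, and the law of the noise is unchanged. We understand (I) in this basis.

Let $H=H_{s,t}$, where $(s,t)$ is independent of $\eta$ and uniformly distributed on $\{s\in\Gamma,\ 0<t<|\nu_1(s)|\}$. This set has measure $L=\int_\Gamma|\nu_1|\,d\mathcal H^1=\lim|J_n|/n$. The *empirical law* of a function on $G$, extended by zero, is the law of its translate by $x_j$, with $j$ uniform in $J_n$. We use the topology of pointwise convergence on $\mathbb Z^2$.

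**Lemma 4.2** *Almost surely, the empirical law of $(f,\eta)$ converges to the law of $(H,\eta)$.*

*Proof:* Write $\Gamma$ as a graph $x_1=\gamma(x_2)$, and let $X_j$ be the pixel abscissa at which row $j$ crosses it. For fixed $i$ we have $X_{j+i}=X_j+i\gamma'(j/n)+o(1)$.

Suppose that $\gamma'$ is irrational almost everywhere. Group the rows into blocks of $K$. For each integer $l\ne0$, the upper limit of the normalized Weyl sums of $lX_j$ over any subarc is at most

$$C\int\Big|\frac1K\sum_{k<K}e^{2\pi\mathrm i\,lk\gamma'(y)}\Big|\,dy,$$

which tends to zero as $K\to\infty$. Thus the pairs $(j/n,\,X_j\bmod1)$ are equidistributed. On a fixed window, $f$ agrees with the tangent half-plane unless a lattice point is within $o(1)$ of the tangent, and this concerns a vanishing proportion of the rows. Hence the empirical law of $f$ converges to that of $H$.

By analyticity, the only other case is that of a constant rational $\gamma'$, with denominator $l$, say. Then $X_j\bmod1$ runs periodically through $l$ equally spaced values. There is one in each of the $l$ half-open intervals on which the pixel pattern is constant, and the conclusion is the same.

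The noise is included by applying the law of large numbers to a countable determining family of bounded continuous functions of finitely many coordinates. $\square$

**Theorem 4.3** *Let $\Gamma$ be an oblique arc of a blocky image. Almost surely the following holds. If $\lambda_n\to\infty$ and $\|w\|^2=O(n)$ along a sequence of values of $n$, then along that sequence*

$$\sum_{\operatorname{dist}(x,\Gamma)\le R}\ \sum_{v\in S}(D_v\bar u(x))^-=o(n)\quad\text{for every fixed }R, \tag{9}$$

*and the empirical law of $(f,\eta,\bar u)$ converges to the law of $(H,\eta,U)$, where $U$ solves (I).*

*Proof:* Put $m_v=\lambda\omega_v-p_v\in[0,2\lambda\omega_v]$. If $\varphi$ vanishes near the boundary of $G$, then $\sum_xD_v\varphi=0$, and (3) gives

$$\langle\bar u-z,\varphi\rangle=\langle m,D\varphi\rangle,\qquad m_vD_v\bar u=-2\lambda\omega_v(D_v\bar u)^- . \tag{10}$$

Take $\varphi=\chi w$ with $\chi=(1-\operatorname{dist}(\cdot,\Gamma)/R')^+$. For large $n$ we have $D_vf\ge0$ where $\chi>0$, so that $m_vD_vw\le m_vD_v\bar u$ there. Using

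$$D_v(\chi w)=\chi D_vw+w(\cdot+v)D_v\chi,\qquad (\eta-w)w\le\eta^2/4,$$

we get

$$2\sum_{x,v}\omega_v\chi\,(D_v\bar u)^-\le\frac1{4\lambda}\sum_x\chi\eta^2+C\|w\|\,\|D\chi\|\le Cn\Big(\frac{R'}\lambda+\frac1{\sqrt{R'}}\Big).$$

Letting $n\to\infty$ and then $R'\to\infty$ proves (9).

For fixed $i$, the points $x_j+(k,i)$ with $j\in J_n$ and $k\in\mathbb Z$ are distinct. Hence

$$\frac1{|J_n|}\sum_j\sum_kw(x_j+(k,i))^2\le C$$

uniformly in $i$. The empirical laws are therefore tight. Let $(H,\eta,U)$ be distributed according to a limit point. Multiplying the last bound by $(1+|i|)^{-3/2}$, summing, and using Fatou's lemma, we obtain (1) almost surely. By (9), $U$ is almost surely nondecreasing.

Every point in the support of the limit law is a pointwise limit of translates of $(f,\eta,\bar u)$. Let $V$ be nondecreasing, with $\varphi=V-U$ finitely supported. On a bond where $D_v\varphi<0$ we have $D_vU>0$. For large $n$ the translate of $\bar u$ is then strictly increasing on that bond, so $m_v=0$ there. Thus the right side of the first identity in (10) is nonnegative, and (2) follows in the limit.

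By Lemmas 4.1 and 4.2 the limit point is unique. $\square$

*Proof of Theorem 2.1:* Take $S=\{e_1,e_2\}$ and an image with one straight edge, of normal $\nu=\alpha/|\alpha|$ and jump $\Delta$. By (7), Theorem 4.3 applies with $\beta_n\in I_n$. It gives existence for the vector $\nu$ and almost every $t\in(0,\nu_1)$. Translations by multiples of $e_1$ and a rescaling of $t$ give the general case. Lemma 4.1 gives the remaining assertions. $\square$

## 5 The error of Problem $(\mathrm P_n)$

For an oblique arc put

$$\mathcal R_T(\Gamma)=L\sum_{|k|\le T}\mathbb E\,(U-H)^2(ke_1),$$

and add these numbers for a union of disjoint arcs. We have $H_{s,t}(ke_1+\cdot)=H_{s,t-k\nu_1}$, and the intervals $(0,|\nu_1|)-k\nu_1$ tile the line. Therefore

$$\mathcal R_T(\Gamma)\uparrow\int_\Gamma\rho(\alpha(\nu),\Delta)\,d\mathcal H^1\quad(T\to\infty),\qquad \sup_{\Gamma,T}\mathcal R_T(\Gamma)=\mathcal R. \tag{11}$$

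Theorem 4.3 accounts for the error at a bounded distance from the oblique arcs. To exclude any further error, we construct a competitor that is exactly neutral.

**Lemma 5.1** *Let $\Gamma$ be a finite union of disjoint oblique arcs and $N=N_T(\Gamma)$. Almost surely, for every sequence $\beta_n\in I_n$ there are uniformly bounded neutral functions $g^0$ such that*

$$\sum_x|g^0-w\mathbf 1_N|=o(n),\qquad \frac1n\|g^0\|^2\to\mathcal R_T(\Gamma),$$

*and both $\langle\eta,g^0\rangle$ and $\langle\eta\mathbf 1_N,g^0\rangle$ equal $\langle\eta\mathbf 1_N,w\rangle+o(n)$.*

*Proof:* The functions constructed for different arcs will have separated supports, so we consider one arc, normalized as in Section 4. Enlarge it slightly within $\Sigma$ and prolong it by its end tangents to a complete graph. Let $d(x)$ be the signed horizontal distance to this graph, positive on the bright side. Then $D_vd\ge c>0$ for all $v\in S$. The corresponding two-valued image $\hat f$ on $\mathbb Z^2$ is nondecreasing and agrees with $f$ within distance $cn$ of $N$.

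Let $\tilde u$ be the truncation of $\bar u$ to $[0,\Delta]$ on $N$, and let $\tilde u=\hat f$ elsewhere. Write $y\preceq x$ if $x-y$ is a sum, possibly empty, of vectors of $S$, and set

$$u^0(x)=\max_{y\preceq x}\tilde u(y),\qquad g^0=u^0-\hat f .$$

Then $u^0$ is nondecreasing and has values in $[0,\Delta]$.

The set $N$ consists of the rows $J_n$ of a strip $\{d\in I\}$, where $I$ is an interval of length $2T+1$. Below this strip $\tilde u=0$, and above it $\tilde u=\Delta$. Suppose that $y\preceq x$ and $\tilde u(y)>\tilde u(x)$. Then both points lie in the strip, so they are joined by a bounded number of steps from $S$. At least one of them lies in $N$, since $\hat f$ is nondecreasing. If both do, $\tilde u(y)-\tilde u(x)$ is at most the sum of $(D_v\bar u)^-$ along these steps. Otherwise $x$ is one of $O(1)$ pixels near the ends of $N$.

Hence $g^0$ is supported within a fixed distance of $N$, and (9) gives $\sum|u^0-\tilde u|=o(n)$. On the bonds touching this support, both $D_vf$ and $D_v(f+g^0)$ are nonnegative. Since $\sum_xD_vg^0=0$, the function $g^0$ is neutral.

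Next, $\sum_N|\tilde u-\bar u|=o(n)$. This follows from Theorem 4.3, the bounds $0\le U\le\Delta$, and the uniform integrability provided by (7). It proves the first assertion. Theorem 4.3 also gives $\|\tilde u-\hat f\|^2/n\to\mathcal R_T(\Gamma)$, which proves the second.

Finally, $r=g^0-w\mathbf 1_N$ satisfies $\|r\|_1=o(n)$ and $\|r\|^2=O(n)$. It is supported in a deterministic set of $O(n)$ pixels, on which $\sum\eta^4=O(n)$. By Hölder's inequality,

$$\sum|\eta r|\le Cn^{1/4}\|r\|_1^{1/2}\|r\|^{1/2}=o(n).\qquad\square$$

*Proof of Theorem 2.2:* We first prove that almost surely

$$\liminf_n\ \inf_{\beta\ge0}\mathcal E_n(\beta)\ge\mathcal R. \tag{12}$$

Consider a sequence along which $\mathcal E_n(\beta_n)$ is bounded. We claim that $\lambda_n\to\infty$.

Otherwise $\lambda_n\le\lambda_*$ along a subsequence, for some integer $\lambda_*$. Summing (3) over a $k\times k$ square $Q$ gives $|w(Q)-\eta(Q)|\le C\lambda_*k$. Choose $\tau>0$ with $\mathbb P(\eta_x>2\tau)>0$, and $k$ with $C\lambda_*\le\tau k$. If $\eta>2\tau$ throughout $Q$, then $\sum_Qw^2\ge\tau^2k^2$. Almost surely this happens for a positive proportion of the squares of a tiling. Then $\|w\|^2\ge cn^2$, a contradiction.

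Theorem 4.3 therefore applies, and it gives $\liminf\mathcal E_n(\beta_n)\ge\mathcal R_T(\Gamma)$. By (11) we obtain (12). Together with (7), this also shows that $\mathcal R<\infty$.

Now let $\beta_n\in I_n$ and $\epsilon>0$. Take $\Gamma,T$ from Proposition 3.3 and insert $g^0$ in (6):

$$\frac1n\|w-g^0\|^2+\mathcal E_n(\beta_n)\le\mathcal R+2\epsilon\sqrt{\mathcal E_n(\beta_n)}+o(1).$$

Since $\epsilon$ and the sequence are arbitrary, this and (12) prove 1) and 2). They also give

$$\limsup_n\frac1n\|w-g^0\|^2\le2\epsilon\sqrt{\mathcal R}. \tag{13}$$

For two sequences $\beta_n,\beta_n'\in I_n$, consider the empirical law of $(f,\eta,\bar u_{\beta_n},\bar u_{\beta'_n})$. In any limit point the last two components solve the same problem (I), so they coincide. Hence $\sum_N|\bar u_{\beta_n}-\bar u_{\beta_n'}|=o(n)$, and the two functions $g^0$ differ by $o(\sqrt n)$ in norm. Now (13) proves 3).

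Convergence in $L^1(\mathbb P)$ follows from the $L^2$ bound in (7). $\square$

## 6 Application to straight edges

*Proof of Theorem 2.3:* By homogeneity it suffices to estimate $W^2=\rho((1,\kappa),\Delta)$. Take $S=\{e_1,e_2\}$, $\beta_n\in I_n$, and a straight edge through the centre of $\Omega$, so that

$$f=\Delta\mathbf 1_{\{d>0\}},\qquad d(x)=x_1+\kappa x_2-t_n .$$

If $L_0$ is the vertical extent of the edge, Theorem 2.2 gives $\|w\|^2/n\to L_0W^2$. Put $l=\lfloor\kappa\rfloor$. Given $\epsilon$, choose a segment $\Gamma$ and $T\ge l$ as in Proposition 3.3, and let $g^0$ be the function of Lemma 5.1. The constants below do not depend on $\kappa,\epsilon,\Gamma,T$.

*Step 1. The pixels next to the edge.* Let $\pi$ be the orthogonal projection of $l$ consecutive noise values onto the cone of nondecreasing sequences. On each of its constant stretches, $\pi$ is the mean of the noise. Let $\bar\eta_k$ be the mean of the first $k$ values. Soloff, Guntuboyina and Pitman [11] show that $\pi_i$ has the law of the $i$th smallest of $\bar\eta_1,\dots,\bar\eta_l$. Hence, for Borel $\Phi\ge0$,

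$$\mathbb E\sum_{i\le l}\Phi(\pi_i)=\sum_{k\le l}\mathbb E\,\Phi(\bar\eta_k). \tag{14}$$

In each row of $J_n$, compute $\pi$ separately on $\{-l<d\le0\}$ and on $\{0<d\le l\}$. Define $\hat g=\max(\pi,0)$ on the first set, $\hat g=\min(\pi,0)$ on the second, and $\hat g=0$ elsewhere. Let $g$ be the truncation of $\hat g$ to $[-\Delta/2,\Delta/2]$.

A vertical step increases $d$ by $\kappa\ge l$. So $f+g$ is nondecreasing, and $g$ is neutral. Since $g$ is constant on the stretches of $\pi$, we have $\langle\eta,g\rangle\ge\|g\|^2$. By (14) and the law of large numbers,

$$\frac{\|\hat g\|^2}{|J_n|}\to A^2=\sigma^2\sum_{k\le l}\frac1k,\qquad \frac{\|g\|^2}{|J_n|}\to B^2=\sum_{k\le l}\mathbb E\min(|\bar\eta_k|,\Delta/2)^2 .$$

The term $k=1$ and the sub-Gaussian tails give

$$B\ge c,\qquad 0\le A^2-B^2\le C. \tag{15}$$

On each side of the edge $g^0$ is nondecreasing. It is nonnegative on the dark side and nonpositive on the bright side. By the projection property, the set $\{-l<d\le l\}$ contributes at most $\langle\hat g,g^0\rangle$ to $\langle\eta\mathbf 1_N,g^0\rangle$.

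*Step 2. The other pixels of the strip.* We treat the dark side; the bright side is symmetric, with $-\eta$ in place of $\eta$. Divide $\{d\le-l\}$ into the blocks

$$Q=\{-2kl<d\le-kl,\ \ ik\le x_2<(i+1)k\},\qquad k=1,2,4,\dots,\quad i\in\mathbb Z .$$

Let $M_Q$ be the maximum of $\eta(E\cap Q\cap N)$ over upper sets $E$.

The block lies in a rectangle with $k$ rows and at most $4kl$ columns. In the normalized $L^2$ metric, the upper subsets of this rectangle have covering numbers $\mathcal N(s)$ with

$$\log\mathcal N(s)\le C\min\{s^{-2},\,k\log(2/s)\},\qquad 0<s\le1 .$$

The first bound comes from rounding to staircases on a grid with $O(s^{-2})$ divisions per side. The second comes from rounding one endpoint in each row. Dudley's inequality for sub-Gaussian processes [12, §8.1] gives

$$(\mathbb EM_Q^2)^{1/2}\le Ck\sqrt l\int_0^1\sqrt{\log\mathcal N(s)}\,ds\le Ck\sqrt l\,\log2k . \tag{16}$$

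Let $g^0$ attain its maximum over $Q$ at $x^*$. It is at least as large at the points $x^*+(i_1,i_2)$ with $i_1,i_2\ge0$ and $i_1+\kappa i_2\le kl/2$. There are at least $k^2l/16$ such points, and they lie in

$$\tilde Q=\{-2kl<d\le-kl/2,\ \ ik\le x_2<(i+2)k\}.$$

Integration over the level sets of $g^0$ therefore gives

$$\langle\eta\mathbf 1_{Q\cap N},g^0\rangle\le M_Q\,g^0(x^*)\le\frac{4M_Q}{k\sqrt l}\,\|g^0\mathbf 1_{\tilde Q}\|.$$

The sets $\tilde Q$ overlap at most four times. Only sizes $k\le T+1$ occur among the blocks meeting $N$, and there are at most $|J_n|/k+2$ of each size. The series $\sum k^{-1}\log^22k$ over dyadic $k$ converges. The Cauchy–Schwarz inequality, (16) and the law of large numbers, together with Step 1, now yield

$$\langle\eta\mathbf 1_N,g^0\rangle\le\big(\|\hat g\|+C|J_n|^{1/2}\big)\|g^0\|\qquad\text{for large }n.$$

*Step 3. Conclusion.* Insert $g$ in (6). By Lemma 5.1 we may replace $\langle\eta\mathbf 1_N,w\rangle$ by $\langle\eta\mathbf 1_N,g^0\rangle+o(n)$. Also $\|g^0\|\le\|w\|+o(\sqrt n)$, because $\mathcal R_T(\Gamma)\le\mathcal R$. Thus

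$$\|w-g\|^2+\|w\|^2+\|g\|^2\le2\big(\|\hat g\|+C|J_n|^{1/2}+\epsilon\sqrt n\big)\|w\|+o(n).$$

Divide by $L_0n$ and let $n\to\infty$. Then let $\epsilon\to0$ while $\Gamma$ exhausts the edge. We obtain

$$(W-B)^2+W^2+B^2\le2(A+C)W,$$

and by (15),

$$(W-B)^2\le CW .$$

Since $B\ge c$, this forces $W\ge c'>0$ and $W^2=B^2+O(B^{3/2})$. Finally $B^2=\sigma^2\log\kappa+O(1)$, which proves the two estimates. The last assertion of the theorem follows because an analytic arc that is not a segment parallel to a vector of $S$ contains an oblique arc. $\square$

We return to the experiment of [3]. The image used there is, for $n=80$, the sampling of

$$u^*=1+\mathbf 1_{[0.15,\,0.85]^2}+\mathbf 1_{\{0.3\le x_1\le x_2\le0.7\}} .$$

For $S=\{e_1,e_2\}$ and any $\beta_n\in I_n$, Theorems 2.2 and 2.3 give, almost surely,

$$\frac1{n^2}\|\bar u_{\beta_n}-f\|^2\sim\frac2{5n}\,\rho((1,1),1),\qquad \rho((1,1),1)>0 .$$

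To leading order the whole error sits along the hypotenuse, and no value of $\beta$ reduces it. Adding the two diagonal differences, with any fixed positive weight however small, makes the mean square error $o(1/n)$.

**Remark 6.1** For $0<\nu_1<\nu_2$, adding the diagonals replaces $\alpha=(\nu_1,\nu_2)$ by $(\nu_1,\nu_2-\nu_1)$, which is one step of the subtractive Euclidean algorithm. An edge of rational slope is freed of its layer by a large enough stencil. For a curved edge or an irrational slope, $\mathcal R$ is positive for every stencil. We have no closed formula for $\rho$ at a fixed oblique direction, and we do not treat images that vary smoothly between their edges.
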